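\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Latency Threshold for Zero Queueing Delay\\ under Batch-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A job made of $k$ parallel tasks has zero queueing delay, in the sense of Weng and Wang, if its mean delay is asymptotic to the mean of its longest service time. They showed that the batch-filling policy achieves this when it probes enough queues. In their model, tasks join the queues at the instant of probing. We ask how much time can pass between the two events.

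We consider $N$ exponential servers with unlimited buffers, load $\lambda=1-\beta N^{-\alpha}$ with $0<\alpha<1$, and $k\le N^{1-\alpha}$ growing like a power of $N$. A job probes $kd$ queues, and its tasks reach them after a latency of $\tau\le1$ mean service times. Probes do not see tasks in transit. When $\ln(1/\tau)=o(\ln k/\ln\ln k)$, we prove that batch-filling has zero queueing delay if and only if
\[
\ln d\cdot\ln\frac{1}{d\tau}\ \ge\ (\gamma^*-o(1))\ln k .
\]
The constant $\gamma^*$ is explicit, and it equals $1/e$ when $1-\lambda\le k^{-1/e}$. We also find the exact limiting slowdown below the threshold. It follows that the critical latency is $\exp(-(2+o(1))\sqrt{\gamma^*\ln k})$: above it, no number of probes gives zero queueing delay. In contrast, batch-sampling, usually regarded as the weaker policy, achieves zero queueing delay with a suitable $d$ whenever $\tau\to0$.
\end{abstract}

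\section{Introduction}\label{sec:intro}

Jobs in data-parallel clusters consist of many tasks, and a job ends only when its last task does. Such clusters are often run by many independent dispatchers, each of which probes a random set of queues before placing a job \cite{Sparrow}. A basic goal is to make the time lost to queueing negligible while sending few probes.

Weng and Wang \cite{WW} formulated this goal on the job level. Suppose each job has $k$ tasks with independent exponential service times of rate $1$. Let $T$ be the steady-state delay of a job and $T^*$ the largest of its $k$ service times, so that $\E[T^*]\sim\ln k$. A policy has \emph{zero queueing delay} if $\E[T]/\E[T^*]\to1$ as the number of servers $N$ grows. They proved that, in the sub-Halfin--Whitt regime and for a range of $k$, the batch-filling policy of \cite{YSK} has zero queueing delay when the \emph{probe overhead} $d$, the number of probes per task, is $\omega\bigl(\frac{1}{(1-\lambda)\log k}\bigr)$. Here $\lambda$ is the load.

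The reason to economize on probes is that communication takes time, yet in this model it takes none. One might expect the omission to be harmless, because a job that lasts $\ln k$ time units can easily afford a short wait. This paper examines that expectation: \emph{how large a communication latency can batch-filling tolerate and still have zero queueing delay?}

\subsubsection*{Latency}
We let the tasks of a job reach their servers $\tau$ time units after the queues were read. In the meantime they are invisible to the probes of other jobs. This is the race condition between dispatchers described in \cite{Sparrow}. We take $\tau\le1$, so the latency itself is a negligible part of the job delay. What matters is its effect on the assignment of tasks.

\subsubsection*{Batch-filling and batch-sampling}
Both policies sample $kd$ queues for each job. \emph{Batch-sampling} \cite{Sparrow} sends one task to each of the $k$ shortest. \emph{Batch-filling} \cite{YSK} may send several tasks to one queue: it raises the short sampled queues to a common level. Without latency, batch-filling is the better of the two in the mean-field analysis of \cite{YSK}.

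With latency, filling has a cost, which the following rough calculation shows. A queue is sampled at a rate of about $d$, so it lies $m$ tasks below the common level with probability about $d^{-m}$. With probability about $(d\tau)^p$, it has also been sampled by $p$ jobs whose tasks are still in transit. Each of these jobs saw the same gap and sent $m$ tasks to close it. The hidden backlog is thus the \emph{product} $mp$, while its cost in log-probability is only the \emph{sum} $m\ln d+p\ln\frac1{d\tau}$. Such queues are rare, but a job with $k$ tasks meets events of probability $1/k$ and must wait for the worst of them.

\subsubsection*{Challenges and our results}
Two features make the analysis difficult. First, the queue lengths are no longer a Markov chain, and their two tails feed each other: short queues are overfilled, and the tasks held in overfilled queues allow other queues to become short. Second, near the threshold a job has many tasks at positions of order $\ln k$, so the answer depends on exact large-deviation exponents. We handle the first difficulty by a state-space collapse that repeatedly halves a bound on the spread of the queues. The collapse locates the filling level up to a constant. The backlog met by a job can then be bounded by independent Poisson and geometric variables, which resolves the second difficulty.

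We take $\lambda=1-\beta N^{-\alpha}$ with $0<\alpha<1$, unlimited buffers, and $k=N^{\kappa+o(1)}\le N^{1-\alpha}$ with $\kappa>0$. Put $\chi=\alpha/\kappa$. Suppose that $\ln(1/\tau)=o(\ln k/\ln\ln k)$ and that $\ln d\cdot\ln^+\frac1{d\tau}=(\gamma+o(1))\ln k$. Our main result is that under batch-filling
\begin{equation}\label{eq:Phi}
\frac{\E[T]}{\E[T^*]}\ \longrightarrow\ \Phi(\gamma):=\sup_{0<u\le\chi}\frac{1-u}{1-e^{-\gamma/u}},
\end{equation}
where $\Phi(0):=\infty$ and $\Phi(\infty):=1$. We always have $\Phi(\gamma)\ge1$, with equality exactly when $\gamma$ is at least
\begin{equation}\label{eq:gammastar}
\gamma^*:=\max_{0<u\le\chi}u\ln\frac1u=
\begin{cases}1/e,&\chi\ge1/e,\\ \chi\ln(1/\chi),&\chi<1/e.\end{cases}
\end{equation}

Zero queueing delay therefore holds only in a \emph{window} of probe overheads. Too few probes let the gaps grow deep, and too many cause collisions. The window is centered, on a logarithmic scale, at $d=\tau^{-1/2}$, and it closes at the critical latency
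\[
\tau_c=\exp\bigl(-(2+o(1))\sqrt{\gamma^*\ln k}\bigr).
\]
This is smaller than any power of $1/\ln k$. The overhead shown in \cite{WW} to suffice without latency is a power of $N$, up to a logarithm. It gives $\gamma=0$, and hence an unbounded slowdown, for every latency in the range above. For constant $\tau$ we show that $\E[T]=\Omega\bigl((\ln k/\ln\ln k)^2\bigr)$ for every choice of $d$.

Finally, we prove that batch-sampling has zero queueing delay with a suitable $d$ whenever $\tau\to0$. A vanishing latency can thus reverse the ranking of the two policies by an unbounded factor.

\subsubsection*{Notation}
All limits are taken as $N\to\infty$, and inequalities are asserted for sufficiently large $N$. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $N^{-\omega(1)}$.

\subsubsection*{Related work}
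The closest work is that of Weng and Wang \cite{WW}, from which we take the model and the performance criterion. They also give a lower bound on the probe overhead. Ying, Srikant and Kang \cite{YSK} introduced batch-filling and computed the mean-field queue lengths under both policies. Wang et al.\ \cite{WHJSS} study job delay under random assignment. None of these models has latency. Our achievability results include the case $\tau=0$, where for our range of $k$ they need only $d=N^{o(1)}$.

It is well known that old information makes greedy dispatchers herd \cite{Mitz,Dahlin}. Goren, Vargaftik and Moses \cite{GVM} study dispatchers that fill the same queues simultaneously, and design a randomized variant of water filling to reduce their conflicts. For balls into bins, Berenbrink et al.\ \cite{BCEFN} and Los and Sauerwald \cite{LS22} bound the maximum load of the two-choice process under outdated information, and \cite{LS23} shows that a less greedy rule can do better. In these allocation processes each mistaken decision adds one ball, as under batch-sampling. The product $mp$ above arises because batch-filling responds in proportion to the gap it sees. We are not aware of an earlier result on zero queueing delay for parallel jobs under latency.

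For single-task jobs without latency, Liu and Ying \cite{LY} give conditions for zero queueing delay under the power-of-$d$-choices policy. Brightwell, Fairthorne and Luczak \cite{BFL} and Varma, Castro and Maguluri \cite{VCM} show that smaller, growing values of $d$ give queues of length about $\ln\frac1{1-\lambda}/\ln d$. The same length limits the depth of a gap in our system and explains the constraint $u\le\chi$ in \eqref{eq:Phi}.

Our proofs use several known tools. The quadratic test function of Lemma~\ref{lem:mean} is the one in \cite{LY,WW}. Iterative state-space collapse was developed in \cite{LGY,VCM}. Controlling both tails around the average load, and improving a crude bound on the spread to a better one, are ideas from balanced allocations \cite{PTW,TW}.

\section{Model}\label{sec:model}

There are $N$ servers, each with an unlimited First-Come-First-Serve queue. Jobs of $k$ tasks arrive as a Poisson process of rate $N\lambda/k$. Service times are independent and exponential with rate $1$. We generate them by giving each server an independent rate-$1$ Poisson process of \emph{ticks}. A tick completes a task if the queue is nonempty, and is \emph{wasted} otherwise. Throughout the paper,
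\begin{equation}\label{eq:regime}
\eps:=1-\lambda=\beta N^{-\alpha},\qquad k=N^{\kappa+o(1)},\qquad k\le N^{1-\alpha},
\end{equation}
for constants $0<\alpha<1$, $0<\beta\le1$ and $\kappa>0$. We write $L=\ln k$, $\delta=k/N$ and $\chi=\alpha/\kappa$. Thus $L=\Theta(\ln N)$, $\delta\le\eps/\beta$ and $\eps=k^{-\chi+o(1)}$.

Let $Q_i(t)$ be the number of tasks at server $i$. A job arriving at time $t$ samples a uniformly random set $\A$ of $kd$ servers, where $1\le d\le N/k$, and reads $Q_i$ for $i\in\A$. It then assigns $a_i$ tasks to server $i$. Batch-sampling gives one task to each of the $k$ shortest sampled queues. Batch-filling places the tasks one at a time, each at a sampled server that minimizes $Q_i$ plus the number of tasks this job has already placed there. Ties are broken uniformly at random. The tasks join their queues at time $t+\tau$, where $\tau\in[0,1]$ may depend on $N$. The job delay is measured from time $t$. We will often use the condition
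\begin{equation}\label{eq:lat}
0<\tau\le1,\qquad \ln(1/\tau)=o(L/\ln L).
\end{equation}
It implies $\tau=N^{-o(1)}$, and it includes latencies far above and far below $\tau_c$.

Let $Z_i$ be the number of tasks in transit to server $i$, and let $X_i=Q_i+Z_i$. Define
\[
\mu=\frac1N\sum_iX_i,\qquad \bar Z=\frac1N\sum_iZ_i,\qquad D=\mu-\min_iQ_i,\qquad I=\frac1N\#\{i:Q_i=0\}.
\]
Note that $0\le D\le\mu$. For a function $f$ of $X=(X_1,\dots,X_N)$, its drift is
\[
Gf=\frac{N\lambda}{k}\,\E\bigl[f(X+a)-f(X)\mid\text{state}\bigr]+\sum_{i:Q_i>0}\bigl(f(X-e_i)-f(X)\bigr),
\]
where $e_i$ is the $i$th unit vector. Deliveries do not appear because they do not change $X$. The following lemma is proved in Appendix~\ref{app:steady}.

\begin{lemma}[Steady state]\label{lem:steady}
Under either policy the system has a unique stationary distribution. In it, $(\E\|X\|_2^q)^{1/q}\le qN^5$ for all integers $q\ge1$.
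\end{lemma}

From now on the system is stationary on the whole time axis. By Lemma~\ref{lem:steady}, $\E[Gf]=0$ for every $f$ of polynomial growth. Taking $f=\mu$ gives $\E[I]=\eps$, and Little's law gives $\E[\mu]\le\E[T]$. By the Cauchy--Schwarz inequality, an event of probability $N^{-\omega(1)}$ contributes only $N^{-\omega(1)}$ to the mean of any quantity bounded by a fixed polynomial in $N$ and $\|X\|_2$.

We study a \emph{tagged job} that arrives at time $0$ and, by PASTA, sees the stationary state. Variables without a time argument refer to this state. Let $P_i$ be the number of jobs in $(-\tau,0)$ that sampled server $i$. It is Poisson with mean $\lambda d\tau$. The $j$th task that a job sends to server $i$ has \emph{apparent position} $Q_i+j$ and \emph{true position} $X_i+j$. The \emph{level} $\ell$ of a job is the largest apparent position of its tasks. As in \cite{WW}, $N_v(\A)=\sum_{i\in\A}(v-Q_i)^+$ is the number of sampled spaces below an integer $v$. We use the following facts.

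\begin{itemize}
\item[(F1)] A task of the tagged job with true position $n$ finishes no earlier than the $n$th tick of its server after time $0$, and no later than the $n$th tick after time $\tau$.
\item[(F2)] Under both policies, the $j$th task placed has apparent position at most one more than the $j$th smallest sampled queue length. Indeed, one of the $j$ shortest sampled queues has not yet received a task.
\item[(F3)] Under batch-filling, if $N_v(\A)\ge k$ then $\ell\le v$. If $N_v(\A)<k$ then $Q_i+a_i\ge v$ for all $i\in\A$.
\item[(F4)] The queue lengths up to time $t$ are independent of the arrival times and samples of the jobs that arrive after $t-\tau$.
\item[(F5)] Let $y_1,\dots,y_N\in[0,M]$ be fixed and $S=\sum_{i\in\A}y_i$. If $\E S\ge2s$ then $\Pr\{S\le s\}\le e^{-s/(4M)}$. If $\E S\le s/2$ then $\Pr\{S\ge s\}\le e^{-s/(6M)}$. These Chernoff bounds hold without replacement by \cite[Theorem~4]{Hoeffding}.
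\item[(F6)] Suppose a property of the tagged job and the state it sees fails with probability $q$. By PASTA, it fails for some job in a given interval of length $x$ with probability at most $Nxq$. The same holds for properties of the states seen by ticks.
\end{itemize}

\section{Main Results}\label{sec:results}

All results assume \eqref{eq:regime}. The function $\Phi$ and the constant $\gamma^*$ are defined in \eqref{eq:Phi} and \eqref{eq:gammastar}.

\subsubsection*{Achievability Results}
These results need only an upper bound $\bar\tau$ on the latency.

\begin{theorem}\label{thm:upper}
Let $0\le\tau\le\bar\tau$, where $\bar\tau$ satisfies \eqref{eq:lat}. Suppose that $\ln d\cdot\ln\frac1{d\bar\tau}\ge(\gamma-o(1))\ln k$ for a constant $\gamma\in(0,\infty)$. Then under batch-filling,
\[
\limsup_{N\to\infty}\frac{\E[T]}{\ln k}\le\Phi(\gamma).
\]
\end{theorem}

When a job sends at most one task to each server, a much weaker condition is enough.

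\begin{theorem}\label{thm:sampling}
Let $0\le\tau\le\bar\tau$, where $\bar\tau$ satisfies \eqref{eq:lat}. If $d\to\infty$ and $d\bar\tau\to0$, then batch-sampling has zero queueing delay.
\end{theorem}

\subsubsection*{Impossibility Results}
The next theorem matches Theorem~\ref{thm:upper}. Its case $\gamma=0$ includes every bounded $d$ and every $d\ge1/\tau$, up to probing all $N$ servers.

\begin{theorem}\label{thm:lower}
Let $\tau$ satisfy \eqref{eq:lat}. Suppose that $\ln d\cdot\ln^+\frac1{d\tau}=(\gamma+o(1))\ln k$ for a constant $\gamma\in[0,\infty)$. Then under batch-filling,
\[
\liminf_{N\to\infty}\frac{\E[T]}{\ln k}\ge\Phi(\gamma).
\]
\end{theorem}

\begin{theorem}\label{thm:square}
Let $\tau$ satisfy \eqref{eq:lat}. Under batch-filling with any probe overhead $d\in[1,N/k]$,
\[
\E[T]=\Omega\left(\frac{\ln^2k}{\ln^2(\tau^{-1}\ln k)}\right).
\]
\end{theorem}

Together, the two groups of results determine the threshold.

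\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] Let $\tau$ satisfy \eqref{eq:lat} and put $\gamma_N=\ln d\cdot\ln^+\frac1{d\tau}\big/\ln k$. If $\gamma_N\to\gamma\in[0,\infty]$, then \eqref{eq:Phi} holds under batch-filling. Batch-filling has zero queueing delay if and only if $\liminf\gamma_N\ge\gamma^*$.
\item[(b)] For any sequence $\tau\in[0,1]$, batch-filling has zero queueing delay for some choice of $d$ if and only if $\tau\le\exp\bigl(-(2-o(1))\sqrt{\gamma^*\ln k}\bigr)$.
\item[(c)] If $\tau\to0$, batch-sampling has zero queueing delay for some choice of $d$.
\end{itemize}
\end{corollary}

\begin{proof}
The limit in (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $\gamma=\infty$, use Theorem~\ref{thm:upper} with $\gamma^*$ and the bound $T\ge T^*$. The criterion follows by passing to subsequences on which $\gamma_N$ converges.

If the condition in (b) holds, apply Theorem~\ref{thm:upper} with $\bar\tau=\max\{\tau,e^{-2\sqrt{\gamma^*L}}\}$ and $d=\lceil e^{\sqrt{\gamma^*L}}\rceil$. If it fails, then $\ln(1/\tau)\le(2-\eta)\sqrt{\gamma^*L}$ along a subsequence, for some $\eta\in(0,1)$. There \eqref{eq:lat} holds, and for every $d$ we have $\gamma_N\le\ln^2(1/\tau)/(4L)\le(1-\eta/2)^2\gamma^*$. Now use (a).

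For (c), apply Theorem~\ref{thm:sampling} with $\bar\tau=\max\{\tau,1/L\}$ and $d=\lceil\bar\tau^{-1/2}\rceil$.
\end{proof}

\section{Proofs for Achievability Results (Theorems~\ref{thm:upper} and~\ref{thm:sampling})}\label{sec:ach}

Throughout this section $\tau\le\bar\tau$, $\bar\tau$ satisfies \eqref{eq:lat}, and $\rho:=d\bar\tau$. We assume $d\to\infty$ and $\rho\to0$. In particular, $d=N^{o(1)}$ and $\rho=N^{-o(1)}$. We first state four lemmas, which are proved in Appendix~\ref{app:ach}.

\subsubsection*{The level of a job and the average load}
The level of a job cannot be far above the average load $\mu$ unless some queue is far below it.

\begin{lemma}\label{lem:level}
Under either policy, and given any state, $\ell\le\mu+1+3D/d$ with probability at least $1-e^{-k/4}$.
\end{lemma}

The next lemma is the main step. It shows that no queue is far below $\mu$.

\begin{lemma}[State-space collapse]\label{lem:ssc}
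Consider batch-sampling, or batch-filling with $\rho L^3\to0$. For every fixed $\zeta>0$, w.o.p.\ $D\le\zeta L$. Under batch-filling with $\rho L^3\to0$ and $d\ge3L$, we also have w.o.p.\ that $\ell\le\mu+2$ and
\begin{equation}\label{eq:regular}
D\le L,\qquad \bar Z\le2\bar\tau,\qquad \max_iZ_i\le L^3,\qquad \frac1N\sum_i(\mu-Q_i)^+\le7.
\end{equation}
\end{lemma}

From this we deduce that batch-filling raises every sampled queue to within a constant of $\mu$.

\begin{lemma}[Filling level]\label{lem:fill}
Under batch-filling with $\rho L^3\to0$ and $d\ge3L$, w.o.p.\ $Q_i+a_i\ge\mu-C_0$ for all $i\in\A$, where $C_0=400$.
\end{lemma}

\subsubsection*{The average load and idleness}
The last lemma bounds $\mu$ once we know that servers are rarely idle when $\mu$ is large.

\begin{lemma}\label{lem:mean}
Under either policy and for every $h\ge0$, $\E[(\mu-h)^+]\le\eps^{-1}\E[(\mu-h)^+I]+1/\beta$.
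\end{lemma}

\subsubsection*{Proof sketch for Theorems~\ref{thm:upper} and~\ref{thm:sampling}}
By Lemma~\ref{lem:fill}, the gap at a queue is at most a constant plus the number of ticks since the queue was last refilled. This number has a geometric tail and is independent of $P_i$. Lemma~\ref{lem:mean} then shows that $\mu$, and hence every gap, is at most about $\chi L/\ln d$. The tagged job meets about $k^{1-u}$ queues with gap $m=uL/\ln d$. At each of them the hidden work has an exponential tail of rate $1-\rho^{1/m}\approx1-e^{-\gamma/u}$, which gives the ratio in \eqref{eq:Phi}. Under batch-sampling the hidden backlog is at most $P_i=o(L)$, so a bound on $\mu$ is all we need.

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The numbers $\ln d$ and $\ln(1/\rho)$ are positive, their sum is $o(L/\ln L)$, and their product is $\Omega(L)$. Hence both are $\omega(\ln L)$, and Lemmas~\ref{lem:ssc} and~\ref{lem:fill} apply.

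Fix $t>\Phi(\gamma)$, so that $t>1$. The function $u+t(1-e^{-\gamma/u})$ extends continuously to $u=0$ and exceeds $1$ on $[0,\chi]$. By compactness there is $\eta\in(0,\min\{\gamma,1\})$ such that
\begin{equation}\label{eq:eta}
u+t\min\bigl\{1-e^{-(\gamma-\eta)/u},\,1-\eta\bigr\}\ge1+\eta\qquad\text{for all }u\in[0,\chi+2\eta].
\end{equation}

\medskip\noindent\textbf{Step 1: the gaps.}
Let $-\sigma_i$ be the last time before $-2\tau$ at which server $i$ was sampled, and let $M_i$ be the number of its ticks in $(-\sigma_i,0]$. Then $\sigma_i-2\tau$ is exponential with rate $\lambda d$, and $M_i$, $P_i$ and $\A$ are independent. Since
\[
\E\bigl[(d/2)^{M_i}\bigr]\le\E\bigl[e^{d\sigma_i/2}\bigr]=\frac{e^{d\tau}\lambda}{\lambda-1/2}\le3,
\]
we have
\begin{equation}\label{eq:Mtail}
\Pr\{M_i\ge m\}\le3(2/d)^m\qquad(m\ge0).
\end{equation}

Let $\mathcal E$ be the event that $D\le L$, that $\sigma_i\le1$ for all $i$, that $|\mu(s)-\mu|\le2$ for $s\in[-1,0)$, and that every job in $[-1,0]$ satisfies the bound $\ell\le\mu+2$ and the conclusion of Lemma~\ref{lem:fill} at its arrival time. This event holds w.o.p. Here we use $d=\omega(L)$ for the $\sigma_i$, Poisson concentration of the numbers of arrivals and ticks for $\mu(s)$, and (F6) for the jobs.

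On $\mathcal E$, the job at time $-\sigma_i$ raised the apparent length of queue $i$ to at least $\mu-C_0-2$. Its tasks were delivered before time $-\tau$. Hence
\begin{equation}\label{eq:gap}
Q_i(s)\ge\mu-C_0-2-M_i\qquad\text{for }s\in[-\tau,0].
\end{equation}
Each job in $(-\tau,0)$ has level at most $\mu+4$. By \eqref{eq:gap}, on $\mathcal E$,
\begin{equation}\label{eq:Zbound}
Z_i\le P_i\min\{M_i+C_0+6,\ \mu+4\}.
\end{equation}

\medskip\noindent\textbf{Step 2: the average load.}
Let $h=\lceil(\chi+\eta)L/\ln d\rceil$, which is $o(L)$, and let $J=(\mu-h)^+$. On $\mathcal E\cap\{Q_1=0\}$ we have $\mu=D\le L$ and, by \eqref{eq:gap}, $M_1\ge\mu-C_0-2$. By symmetry and \eqref{eq:Mtail},
\[
\E[JI]=\E[J\one_{\{Q_1=0\}}]\le3L(2/d)^{h-C_0-2}+N^{-\omega(1)}=k^{-\chi-\eta+o(1)}=o(\eps).
\]
Lemma~\ref{lem:mean} now gives $\E[J]=O(1)$.

Put $m_i=\min\{M_i,h\}$, $P^*=\max_iP_i$, and $B=\lceil h+J+2+P^*(J+C_0+6)\rceil$. On $\mathcal E$, the true position of a tagged task at server $i$ is at most $\ell+Z_i\le P_im_i+B$, by \eqref{eq:Zbound}. Since $\Pr\{P_i\ge n\}\le1/n!$, we have $P^*\le\zeta L$ w.o.p.\ for every fixed $\zeta>0$. Therefore $\E[B]=o(L)$.

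\medskip\noindent\textbf{Step 3: the job delay.}
Let $\Gamma_i(n)$ be the time from $\tau$ to the $n$th subsequent tick of server $i$. These times are independent of the history up to time $0$. Put $c=\ln(1/\eta)/(1-\eta)$. By (F1), on $\mathcal E$,
\begin{equation}\label{eq:Tsum}
T\le\tau+tL+cB+\sum_{i\in\A}\bigl(\Gamma_i(P_im_i+B)-tL-cB\bigr)^+.
\end{equation}
For $0<\theta\le1-\eta$ we have $(1-\theta)^{-1}\le e^{\theta c}$ and $x^+\le e^{\theta x}/\theta$. So, given the history, the $i$th term of the sum has mean at most $\theta^{-1}k^{-\theta t}(1-\theta)^{-P_im_i}$. This bound no longer involves $B$.

When $m_i=m$ we choose $\theta=\theta_m:=\min\{1-\rho^{1/m},1-\eta\}$, with $\theta_0=1-\eta$. Then
\[
\E\bigl[(1-\theta_m)^{-mP_i}\bigr]\le\E\bigl[\rho^{-P_i}\bigr]\le e^{\lambda d\tau/\rho}\le e.
\]
By independence and \eqref{eq:Mtail}, the sum in \eqref{eq:Tsum} has mean at most
\begin{equation}\label{eq:final}
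3e\,kd\sum_{m=0}^h(2/d)^m\,\theta_m^{-1}k^{-t\theta_m}.
\end{equation}
Write $u=m\ln d/L$, so that $u\le\chi+2\eta$, $d^{-m}=k^{-u}$ and $\rho^{1/m}\le e^{-(\gamma-\eta)/u}$. In particular the $\theta_m$ are bounded away from $0$. The factors $d$, $2^h$ and $h+1$ are $k^{o(1)}$. By \eqref{eq:eta}, the quantity \eqref{eq:final} is at most $k^{-\eta+o(1)}$.

Off $\mathcal E$, the conditional mean of $T$ given the history is at most $1+N\mu+k$, so this event contributes $o(1)$. Thus $\E[T]\le tL+o(L)$ for every $t>\Phi(\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}
\begin{proof}
Fix $\zeta>0$. If $I>0$ then $\mu=D$, so $(\mu-\zeta L)^+I=0$ w.o.p.\ by Lemma~\ref{lem:ssc}. Lemma~\ref{lem:mean} gives $\E[\mu]\le\zeta L+O(1)$. Hence $\E[\mu]=o(L)$.

Let $H$ be the largest true position of a tagged task. Under batch-sampling $Z_i\le P_i$. By Lemma~\ref{lem:level}, w.o.p.\ $H\le2\mu+1+\max_iP_i$. As above, $\max_iP_i\le\zeta L$ w.o.p.\ for every $\zeta>0$, so $\E[H]=o(L)$. Now use (F1) and the moment generating function bound on a maximum, as in \cite[Appendix~A.1]{WW}. For fixed $\theta\in(0,1)$,
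\[
\E[T]\le\tau+\frac1\theta\,\E\ln\bigl(k(1-\theta)^{-H}\bigr)=\frac L\theta+o(L).
\]
Letting $\theta\to1$ completes the proof.
\end{proof}

\section{Proofs for Impossibility Results (Theorems~\ref{thm:lower} and~\ref{thm:square})}\label{sec:imp}

In this section the policy is batch-filling and $\tau$ satisfies \eqref{eq:lat}.

\subsubsection*{Proof sketch}
We have no state-space collapse for general $d$. We therefore argue within a short time window and use only two facts about the steady state: $\E[\mu]\le\E[T]$ and $\E[I]=\eps$. If $d$ is very large, nearly all tasks dispatched during half a latency period go to a small set of servers.

\begin{lemma}[Herding]\label{lem:herd}
If $d\ge L^9/\tau^2$, then $\E[T]>L^2$.
\end{lemma}

For smaller $d$, we take a window so short that all its jobs fill up to one common threshold. We count the queues that first fall $m$ below this threshold and are then sampled by $p$ jobs. The logarithmic costs of one tick and of one collision are
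\[
c_1=\ln d+7\ln L,\qquad c_2=\ln^+\tfrac1{d\tau}+7\ln L.
\]
When $d\le L^9/\tau^2$, both are $O(\ln(L/\tau))=o(L/\ln L)$.

\begin{lemma}[Overfilled queues]\label{lem:over}
Suppose that $d\le L^9/\tau^2$ and $\E[T]\le L^2$. Fix $u\in(0,\min\{\chi,1\})$ and $r\in[0,1-u)$. Let $m=\lfloor uL/c_1\rfloor$, and let $p\in[1,L]$ be an integer with $c_2p\le(r+o(1))L$. Then with probability $1-o(1)$, the tagged job sends a task to at least $k^{1-u-r-o(1)}$ servers with $Z_i\ge mp$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:imp}. Both theorems are immediate along the indices $N$ with $\E[T]>L^2$. So we assume $\E[T]\le L^2$ below. By Lemma~\ref{lem:herd}, we then have $d\le L^9/\tau^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix $0<t<\Phi(\gamma)$. Choose $u\in(0,\min\{\chi,1\})$ such that
\begin{equation}\label{eq:uchoice}
u+t(1-e^{-w})<1,\qquad\text{where }w=\gamma/u.
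\end{equation}
If $\gamma=0$, any $u$ in this interval will do. Put $\nu=te^{-w}$, $m=\lfloor uL/c_1\rfloor$ and $p=\lfloor\nu L/m\rfloor+1$. Then $mp>\nu L$, and $p\le L$ because $m\to\infty$. Since $c_1$ and $c_2$ are $o(L/\ln L)$, we have $c_1c_2=(\gamma+o(1))L$, and therefore
\[
c_2p\le(1+o(1))\frac{\nu c_1c_2}{u}+c_2=(\nu w+o(1))L.
\]
Moreover $\nu w\le t(1-e^{-w})<1-u$. We apply Lemma~\ref{lem:over} with $r=\nu w$. With probability $1-o(1)$, at least $k^{1-u-\nu w-o(1)}$ servers receive a tagged task whose true position exceeds $\nu L$.

The ticks after time $0$ are independent of this event and independent across servers. By Stirling's formula, a server has exactly $\lfloor\nu L\rfloor$ ticks in $(0,tL]$ with probability $k^{-(t-\nu-\nu w)+o(1)}$. The number of servers times this probability is at least $k^{1-u-(t-\nu)-o(1)}$, which tends to infinity by \eqref{eq:uchoice}. So with probability $1-o(1)$, one of these servers has at most $\nu L$ ticks in $(0,tL]$. By (F1), $\Pr\{T>tL\}\to1$. Since $t<\Phi(\gamma)$ was arbitrary, the theorem follows.
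\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}}
\begin{proof}
Apply Lemma~\ref{lem:over} with $u=\frac12\min\{\chi,1\}$, $r=\frac14$ and $p=\lfloor L/(4c_2)\rfloor$. With probability $1-o(1)$, some tagged task has true position greater than $mp$. By (F1),
\[
\E[T]\ge(1-o(1))\,mp=\Omega\Bigl(\frac{L^2}{c_1c_2}\Bigr)=\Omega\Bigl(\frac{L^2}{\ln^2(L/\tau)}\Bigr).\qedhere
\]
\end{proof}

\section{Discussion on an alternative model of latency and on queueing positions}

One may place the latency in the reports instead of the tasks: a job arriving at time $t$ reads $Q_i(t-\tau)$, and its tasks join their queues at once. Shifting all arrival times by $\tau$ turns this system into ours and changes each job delay by exactly $\tau\le1$. The same is true when the latency is split between the two directions. All results of Section~\ref{sec:results} therefore hold for these models, with $\tau$ the total latency.

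In \cite{WW}, zero queueing delay is obtained by keeping every task at a position $o(\log k)$, and this condition is also described as necessary. The theorems there do not rely on its necessity, and our results show that it can fail. Take a finite $\gamma\ge\gamma^*$ in Corollary~\ref{cor}(a). The system has zero queueing delay. Yet the proof of Theorem~\ref{thm:square} shows that a typical job has a polynomial number of tasks at true positions $\Omega(L^2/(c_1c_2))=\Omega(\ln k)$. To first order, these tasks finish no later than the slowest of the others. They begin to determine the job delay exactly when $\gamma$ falls below $\gamma^*$.

\section{Conclusions}
We determined how communication latency affects the delay of large parallel jobs under batch-filling, for exponential servers in the heavy-traffic regime \eqref{eq:regime}. For latencies satisfying \eqref{eq:lat}, the limiting slowdown is an explicit function of $\ln d\cdot\ln^+\frac1{d\tau}/\ln k$. Zero queueing delay is attainable only up to a latency of $\exp(-(2+o(1))\sqrt{\gamma^*\ln k})$, whereas batch-sampling tolerates every vanishing latency. These are first-order asymptotic results, and we have not estimated the job size at which the reversal becomes visible. Job sizes that grow more slowly than a power of $N$, random latencies, and batch-sampling under a constant latency are not covered here.

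\appendix

\section{Proofs of Lemmas~\ref{lem:steady}--\ref{lem:mean}}\label{app:ach}

\subsection{Proof of Lemma~\ref{lem:steady} (Steady state)}\label{app:steady}
\begin{proof}
Write $|\cdot|$ and $\|\cdot\|$ for the $\ell^1$ and $\ell^2$ norms. By (F2), $\langle a,Q\rangle$ is at most the sum of the $k$ smallest sampled lengths. Its conditional mean is therefore at most $k|Q|/N$. Also $\langle a,Z\rangle\le k|Z|$ and $\|a\|\le k$. Hence
\[
G\|X\|^2\le2\lambda|Q|+2N|Z|+Nk+N-2|Q|\le-2\eps\|X\|+4N|Z|+2N^2.
\]
The process $X$ jumps at rate at most $2N$, and a jump changes $\|X\|$ by at most $N$. For an integer $r\ge2$, Taylor's formula gives
\[
G\|X\|^{2r}\le r\|X\|^{2r-2}\bigl(-2\eps\|X\|+4N|Z|+2N^2\bigr)+4r^2N^3(\|X\|+N)^{2r-2}.
\]

Start the system empty, and let $\E_t$ denote expectation averaged over the time interval $[0,t]$. All moments under $\E_t$ are finite, and $\E_t[G\|X\|^{2r}]\ge0$ by Dynkin's formula. At each time $|Z|/k$ is Poisson with mean at most $N/k$. A Poisson variable with mean $\nu$ has $q$th moment at most $(\nu+q)^q$, so $\E_t|Z|^{2r-1}\le(4Nr)^{2r-1}$. Let $M=(\E_t\|X\|^{2r-1})^{1/(2r-1)}$. By H\"older's inequality,
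\[
2\eps M^{2r-1}\le18rN^2M^{2r-2}+4rN^3(M+N)^{2r-2}.
\]
If $M\ge2rN$, then $(M+N)^{2r-2}\le eM^{2r-2}$. In either case $M\le15rN^3/\eps$, uniformly in $t$.

The system regenerates whenever $X$ hits $0$. From any state with $|X|\le n$, the probability that $X=0$ two time units later is bounded below by a positive number depending only on $n$ and $N$. Indeed, it is enough that no job arrives and that each server ticks $n$ times in the second time unit. Together with the moment bound, this shows that the long-run fraction of time with $X=0$ is positive. So the regeneration cycles have finite mean, there is a unique stationary distribution, and the time averages converge to it. Fatou's lemma transfers the moment bound to this distribution, and $\eps\ge\beta/N$ gives the stated form.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level}}
\begin{proof}
The numbers $Q_i-(\mu-D)$ are nonnegative and have average at most $D$. By Markov's inequality, the fraction of servers with $Q_i\le\mu+3D/d$ is at least $3/(d+3)\ge2/d$. (If $D=0$, this fraction is $1$.) By (F5), at least $k$ such servers are sampled with probability at least $1-e^{-k/4}$. Now apply (F2).
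\end{proof}

\subsection{Proof of Lemma~\ref{lem:ssc} (State-space collapse)}
\begin{proof}
Fix $\zeta>0$ and $K\ge1$. For $u\ge\zeta L$, put
\[
w=\min\{Ku,L^3\},\qquad q=\Pr\{D>u\}+e^{-w}.
\]
We will show that, for large $N$ and all $u\ge\zeta L$,
\begin{equation}\label{eq:halve}
\Pr\{D>u/2\}\le N^{c_0}q,
\end{equation}
where the constant $c_0$ does not depend on $u$, $K$ or $\zeta$. Call an event \emph{likely} if its complement has probability at most $N^{O(1)}q$, with an exponent of this kind. Every event of probability $1-\exp(-N^{\Omega(1)})$ is likely. In particular $\bar Z\le2\bar\tau$ is likely, because $\bar Z/\delta$ is Poisson with mean at most $\bar\tau/\delta$, and $\bar\tau/\delta\ge N^{\alpha-o(1)}$. All estimates $o(u)$ below are uniform in $u\ge\zeta L$.

\medskip\noindent\textbf{Step 1: tasks in transit.}
Let $g=1+3u/d$, which is $o(u)$. By Lemma~\ref{lem:level}, $\ell\le\mu+g$ is likely. A job that sees $D\le u$ and has $\ell\le\mu+g$ sends at most $u+g\le3u$ tasks to any server. By (F6), it is likely that all jobs in $(-\tau,0)$ are of this kind. Also $\Pr\{P_i>w\}\le e^{-w}\E[e^{P_i}]\le2e^{-w}$. So it is likely that
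\[
\max_iZ_i\le z:=\begin{cases}w&\text{under batch-sampling},\\3uw&\text{under batch-filling}.\end{cases}
\]
Put $U=g+z+3w+2$. Under both sets of hypotheses, $\rho U=o(u)$.

\medskip\noindent\textbf{Step 2: the largest load.}
Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(x)=\min\{x^+,1\}$. For $r\ge0$, let $x_i=X_i-\mu-r$ and $W_r=\frac1N\sum_i\varphi(x_i)$. An arrival changes $x_i$ by $a_i-\delta$. By convexity and Taylor's formula,
\[
\varphi(x_i+a_i-\delta)-\varphi(x_i)\le\varphi(x_i+a_i)-\varphi(x_i)-\delta\varphi'(x_i)+\tfrac{\delta^2}2\one_{\{x_i>0\}}.
\]
A departure from server $j$ first raises every $x_i$ by $1/N$, which raises $\varphi(x_i)$ by at most $\frac1N\varphi'(x_i)+\frac1{2N^2}\one_{\{x_i>-1\}}$. It then lowers $x_j$ by $1$, which lowers $\varphi(x_j)$ by $1$ if $x_j\ge2$. Arrivals have rate $\lambda/\delta$, and departures have total rate at most $N$. Therefore
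\begin{equation}\label{eq:Wdrift}
\begin{aligned}
GW_r\le{}&\frac1k\,\E\Bigl[\sum_i\bigl(\varphi(x_i+a_i)-\varphi(x_i)\bigr)\Bigm|\text{state}\Bigr]
-\frac1N\#\{i:x_i\ge2,\,Q_i>0\}\\
&+\frac{\eps+\delta}N\#\{i:x_i>-1\}.
\end{aligned}
\end{equation}
The sum in the first term is always at most $k$.

Let $r\ge g+z$, and let $q'$ be the probability that the likely event $\{\ell\le\mu+g,\ \max_iZ_i\le z\}$ fails. On this event, $x_i+a_i\le0$ whenever $a_i>0$, and $x_i\ge2$ implies $Q_i>0$. Taking expectations in \eqref{eq:Wdrift} gives
\[
\Pr\{X_1-\mu\ge r+2\}\le(\eps+\delta)\Pr\{X_1-\mu\ge r-1\}+2q'.
\]
Apply this $\lceil w\rceil$ times, with $r=g+z,\,g+z+3,\dots$. We get $\Pr\{X_1-\mu>U\}\le e^{-w}+4q'$. So $\max_iX_i\le\mu+U$ is likely.

\medskip\noindent\textbf{Step 3: the mean deviation.}
Now take $r=g$, and consider the likely set of states
\[
\mathcal E_1=\{D\le u,\ \bar Z\le2\bar\tau,\ \max_iX_i\le\mu+U\}.
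\]
If $\ell\le\mu+g$ and $a_i>0$, then $x_i+a_i\le Z_i$. So on $\mathcal E_1$ the first term of \eqref{eq:Wdrift} is at most $d\bar Z+e^{-k/4}\le2\rho+e^{-k/4}$. On $\mathcal E_1$, the fraction of servers with $x_i\ge2$ is at least $(W_g-2)/U$. Those among them with $Q_i=0$ have $Z_i\ge1$, so there are at most $N\bar Z$ of them. Since $\bar\tau$, $\eps$, $\delta$ and $e^{-k/4}$ are all $o(\rho)$,
\[
GW_g\le3\rho-(W_g-2)/U\qquad\text{on }\mathcal E_1.
\]

Let $\theta=N^{\alpha/3}$, $V=\theta(W_g-3-5\rho U)$ and $f(v)=\ln(1+e^v)$. The function $W_g$ changes by at most $\delta$ at an arrival and by at most $1/N$ at a departure. Hence $|Gf(V)|\le2\theta$ in every state. For $|\Delta|\le1/2$ we have $f(v+\Delta)\le f(v)+f'(v)(\Delta+\Delta^2)$. Since $2\theta\delta\le\rho$, on $\mathcal E_1$ we get
\[
Gf(V)\le\theta f'(V)(GW_g+2\theta\delta)\le\theta f'(V)\bigl(4\rho-(W_g-2)/U\bigr).
\]
If $W_g\ge2+5\rho U$, the right side is negative, and it is at most $-\theta\rho/2$ when $V\ge0$. Otherwise $V\le-\theta$, and the right side is at most $2\theta e^{-\theta}$. From $\E[Gf(V)]=0$ we obtain
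\[
\Pr\bigl(\{V\ge0\}\cap\mathcal E_1\bigr)\le\frac4\rho\bigl(e^{-\theta}+\Pr(\mathcal E_1^c)\bigr).
\]
So $W_g\le3+5\rho U$ is likely. Note that $\sum_i(\mu-X_i)^+=\sum_i(X_i-\mu)^+$ and $x^+\le\varphi(x)+\frac12$. It is therefore likely that
\begin{equation}\label{eq:A0}
\frac1N\sum_i(\mu-Q_i)^+\le g+\tfrac12+W_g+\bar Z\le A_0:=g+4+5\rho U.
\end{equation}
By Step 1, $A_0=o(u)$.

\medskip\noindent\textbf{Step 4: the shortest queue.}
For real $j$, let $\pi_j=\Pr\{\mu-Q_1\ge j\}$. Let $n$ and $n'$ be the numbers of tagged tasks whose true and apparent positions, respectively, are at most $\mu-j$. Consider the test function $\frac1N\sum_i(\mu-X_i-j)^+$. Its $i$th summand can increase only when $\mu-X_i>j-1$. It then increases by at most $1$ at a departure from server $i$, and by at most $\delta$ through the change in $\mu$ at an arrival. The tasks of an arriving job lower the sum by at least $n$. Since the mean drift is zero,
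\begin{equation}\label{eq:cross}
\frac\lambda k\,\E[n]\le2\Pr\{\mu-X_1>j-1\}\le2\pi_{j-1}.
\end{equation}

Let $\mathcal E_2$ be the likely event that $\bar Z\le2\bar\tau$ and $\frac1N\sum_i(\mu-Q_i)^+\le A_0$. Condition on $Q$, on the number $\bar Z/\delta$ of jobs in transit, and on the tagged assignment. These determine $\mu$, $n'$ and whether $\mathcal E_2$ occurs. By (F4), the samples of the jobs in transit are still uniform. So each server has $Z_i>0$ with conditional probability at most $d\bar Z$, and
\[
\E[n]\ge(1-2\rho)\,\E[n'\one_{\mathcal E_2}].
\]

Let $R=\lceil5e^{8K}\rceil$, which is at most $d$ for large $N$, and suppose $j+1\ge RA_0$. Let $F$ be the fraction of servers with $\mu-Q_i\ge j+1$. On $\mathcal E_2$ we have $RF\le1$. List the sample in random order, and let $S$ count such servers among the first $kR$. By (F2), $n'\ge\min\{k,S\}\ge S-S(S-1)/(2k)$. Given the state, $\E S=kRF$ and $\E[S(S-1)]\le(kRF)^2$. So on $\mathcal E_2$ the conditional mean of $n'$ is at least $kRF/2$. Since $\E[F]=\pi_{j+1}$, inequality \eqref{eq:cross} gives
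\[
\pi_{j+1}\le\frac5R\,\pi_{j-1}+\Pr(\mathcal E_2^c)\le e^{-8K}\pi_{j-1}+\Pr(\mathcal E_2^c).
\]
Apply this $\lceil u/8\rceil$ times, starting from $j-1=RA_0$. As $RA_0+u/4+2\le u/2$, we get $\pi_{u/2}\le e^{-Ku}+2\Pr(\mathcal E_2^c)$. A union bound over the servers proves \eqref{eq:halve}.

\medskip\noindent\textbf{Step 5: iteration.}
Let $j_0=O(L)$ be the least integer with $2^{j_0}\zeta L\ge N^6$. By Lemma~\ref{lem:steady} with the moment of order $\lceil L^3\rceil$, $\Pr\{D>N^6\}\le e^{-L^3}$. Using \eqref{eq:halve} for $u=2^j\zeta L$ with $j=1,\dots,j_0$, we obtain
\[
\Pr\{D>\zeta L\}\le\sum_{j=1}^{j_0}N^{c_0j}\bigl(k^{-K\zeta j}+e^{-L^3}\bigr)+N^{c_0j_0}e^{-L^3}.
\]
The terms containing $e^{-L^3}$ add up to $e^{-L^3+O(L^2)}$. The other terms add up to less than any prescribed power of $1/N$ once $K$ is large. Hence $D\le\zeta L$ w.o.p.

For the second statement, take $u=L$. Then $g\le2$, $z\le U\le L^3$ and $A_0\le7$. By Steps 1 and 3, the asserted bounds fail with probability at most $N^{O(1)}(\Pr\{D>L\}+k^{-K})$. This holds for every $K$, which completes the proof.
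\end{proof}

\subsection{Proof of Lemma~\ref{lem:fill} (Filling level)}
\begin{proof}
We work on the time interval $[-120,0]$. Let
\[
v=\lfloor\mu(-120)\rfloor-141,\qquad Y(s)=\frac1N\sum_i(v-X_i(s))^+,\qquad \xi=N^{-\alpha/3}.
\]
By Lemma~\ref{lem:ssc} and (F6), w.o.p.\ \eqref{eq:regular} holds at both endpoints and just before every arrival and tick in the interval. We also use the exponential maximal inequality for Poisson processes. Since $\xi^2/\delta\ge N^{\alpha/3}$, w.o.p.\ every subinterval, of any length $x$, contains $(\lambda x\pm\xi)/\delta$ arrivals and at most $N(x+\xi)$ ticks. In particular, w.o.p.\ $\mu(s)\ge\mu(-120)-1\ge v+140$ throughout, and $v\ge\mu(0)-C_0$.

A tick can raise $Y$ only at a server with $X_i\le v$, and then by $1/N$. When \eqref{eq:regular} holds and $\mu\ge v+140$, there are at most $N/20$ such servers. The ticks that raise $Y$ in these states can be embedded in a Poisson process of rate $N/20$. So w.o.p., ticks raise $Y$ by at most $x/20+\xi$ in every subinterval of length $x$.

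Next consider a job that sees such a state with $Y\ge1/(4d)$. If $N_v(\A)\ge k$, then by (F3) at least $a_i-Z_i$ of its tasks at server $i$ have true position at most $v$. Otherwise it raises every sampled $X_i$ to at least $v$. So it lowers $NY$ by at least
\[
\min\Bigl\{k-\sum_{i\in\A}Z_i,\ \sum_{i\in\A}(v-X_i)^+\Bigr\}.
\]
The first sum has mean at most $2\rho k$ and terms at most $L^3$. The second has mean at least $k/4$ and terms at most $L$. By (F5) and (F6), w.o.p.\ every such job lowers $Y$ by at least $\delta/8$.

Consequently, on any subinterval of length $x$ throughout which $Y\ge1/(4d)$, the value of $Y$ falls by at least
\[
(\lambda x-\xi)/8-x/20-\xi\ge x/15-2\xi.
\]
Since $Y(-120)\le7$, the process $Y$ must be below $1/(4d)$ at some time in $[-120,0]$. Applying the same bound from the last time that it crosses $1/(4d)$ upward, if any, gives $Y(0)\le1/(4d)+3\xi$. Both $\xi$ and $\bar\tau$ are $o(1/d)$, so w.o.p.
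\[
\frac1N\sum_i(v-Q_i)^+\le Y(0)+\bar Z\le\frac1{2d}.
\]
In such a state $N_v(\A)$ has mean at most $k/2$ and terms at most $L$. By (F5), w.o.p.\ $N_v(\A)<k$, and (F3) completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}
\begin{proof}
The average $\mu$ rises by $\delta$ at rate $\lambda/\delta$ and falls by $1/N$ at rate $N(1-I)$. For $f=\frac12((\mu-h)^+)^2$, Taylor's formula gives $Gf\le(\mu-h)^+(I-\eps)+\delta$. Take expectations and use $\delta\le\eps/\beta$.
\end{proof}

\section{Lemmas needed for impossibility results}\label{app:imp}

\subsection{Proof of Lemma~\ref{lem:herd} (Herding)}
\begin{proof}
Suppose that $\E[T]\le L^2$. We study the stationary system on $(0,\tau]$, without a tagged job. Let $\Pr_0$ and $\E_0$ denote conditioning on the history up to time $0$.

For $t\le\tau$, let $Y_i(t)$ be $Q_i(0)$ plus the number of tasks delivered to server $i$ in $(0,t]$. This is a nondecreasing step function, it is known at time $0$, and it is at most $X_i(0)$. Let $\Pi_i(t)$ be the number of ticks of server $i$ in $(0,t]$, and put $\tilde Q_i(t)=Y_i(t)-\Pi_i(t)$. Then $\tilde Q_i(t)\le Q_i(t)$, with equality unless a tick has been wasted. Define
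\[
F_t(v)=\frac1N\sum_i\Pr_0\{\tilde Q_i(t)\le v\},\qquad
\psi=\frac1N\sum_i\Pr_0\{\text{server $i$ wastes a tick in }(0,\tau]\}.
\]
We have $\E[\psi]\le\eps\tau$ and $\E[\mu]\le L^2$. So the event $\mathcal G=\{\mu(0)\le L^3,\ \psi\le\sqrt\eps\}$ has probability $1-o(1)$. We work on $\mathcal G$ in Steps 1 and 2.

\medskip\noindent\textbf{Step 1: almost all tasks go to low servers.}
Let $t\in[\tau/2,\tau]$. For an integer $n\ge0$, $e^{-1}t^n/n!\le\Pr\{\Pi_i(t)\ge n\}\le t^n/n!$. Hence
\[
\Pr\{\Pi_i(t)\ge n+1\}\ge\frac\tau{6L}\Pr\{\Pi_i(t)\ge n\}\qquad\text{for all integers }n\le L-1,
\]
while $\Pr\{\Pi_i(t)\ge n\}\le1/N$ for $n>L-1$. It follows that
\begin{equation}\label{eq:smooth}
F_t(v-1)\ge\frac\tau{6L}\Bigl(F_t(v)-\frac1N\Bigr).
\end{equation}

Put $\vartheta=\tau L^{-7}$, and let $v(t)$ be the largest integer with $F_t(v(t))\le\vartheta$. By \eqref{eq:smooth} and $\tau=N^{-o(1)}$,
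\[
\frac1N\sum_i\Pr_0\{Q_i(t)\le v(t)\}\ge F_t(v(t))-\psi\ge\frac{\tau^2}{8L^8}\ge\frac2d.
\]
Since $F_t(-1)\le\psi$, we have $v(t)\ge0$. Since at least half of the servers have $X_i(0)\le2L^3$, we have $v(t)\le2L^3$.

Under $\Pr_0$ the queues evolve independently on $(0,\tau]$, and by (F4) they are independent of the jobs arriving in this interval. For a job at time $t$, the number of sampled servers with $Q_i(t)\le v(t)$ is therefore a sum of indicators with nonpositive covariances. Its mean is at least $2k$, so by Chebyshev's inequality it is at least $k$ with probability at least $1-2/k$. In that case, by (F2), all tasks of the job go to the set
\[
\mathcal B=\{i:\tilde Q_i(t)\le v(t)\text{ for some }t\in[\tau/2,\tau]\}.
\]
These tasks are still in transit at time $\tau$. Hence
\begin{equation}\label{eq:mass}
\E\Bigl[\one_{\mathcal G}\sum_{i\in\mathcal B}Z_i(\tau)\Bigr]\ge(1-o(1))\frac{N\lambda\tau}2\ge\frac{N\tau}3.
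\end{equation}

\medskip\noindent\textbf{Step 2: the set $\mathcal B$ is small.}
Split $[\tau/2,\tau]$ into $\lceil L\rceil$ equal intervals, and split each interval according to the value of $v(t)$. This gives at most $3L^4$ sets of times, all determined at time $0$. Take one of them, with value $v$. Let $t_1$ be the right end of its interval. Let $t_0$ be a point of the set at which the nondecreasing step function $(Y_1,\dots,Y_N)$ is smallest. If $\tilde Q_i(t)\le v$ at some time $t$ in the set, then $\Pi_i(t_1)\ge Y_i(t_0)-v$.

A change of variable in the Gamma integral gives $\Pr\{\Pi_i(t_1)\ge n\}\le(t_1/t_0)^n\Pr\{\Pi_i(t_0)\ge n\}$ for $n\ge1$. Since $t_1/t_0\le1+1/L$, for every integer $n$ we have
\[
\Pr\{\Pi_i(t_1)\ge n\}\le e\Pr\{\Pi_i(t_0)\ge n\}+1/N.
\]
So this set of times contributes at most $eNF_{t_0}(v)+1\le3\vartheta N$ to $\E_0|\mathcal B|$. Thus $\E_0|\mathcal B|\le9\tau N/L^3$ on $\mathcal G$.

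\medskip\noindent\textbf{Step 3: the delay.}
By \eqref{eq:mass}, Step 2 and the Cauchy--Schwarz inequality,
\[
\E\sum_iZ_i(\tau)^2\ge\frac{(N\tau/3)^2}{9\tau N/L^3}=\frac{N\tau L^3}{81}.
\]
The $Z_i(\tau)$ tasks sent to server $i$ during $(0,\tau]$ are served one after another, starting after time $\tau$. Their delays add up to at least $Z_i(\tau)^2/2$ in conditional mean. On the other hand, the delay of a task is at most that of its job. So the delays of all tasks sent during $(0,\tau]$ add up to at most $N\lambda\tau\E[T]$ in mean. Hence $\E[T]\ge L^3/162$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:over} (Overfilled queues)}
\begin{proof}
Put $s=1/(dL^5)$, $s'=\min\{s,\tau\}$ and $t_0=-2s$. Both $s$ and $s'$ are $N^{-o(1)}$, and $1\le m\le L$.

\medskip\noindent\textbf{Step 1: a common threshold.}
Let $n_1$ and $n_2$ be the numbers of jobs in $(t_0,-s']$ and $(-s',0)$. Let $\mathcal G$ be the event that
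\[
\mu(t_0)\le L^3,\qquad n_1\le4s/\delta,\qquad s'/(2\delta)\le n_2\le2s'/\delta,
\]
and that at most $4Ns$ of the tasks in transit at time $t_0$ are due by time $0$. Those tasks come from jobs in an interval of length at most $2s$. Markov's inequality and Poisson concentration give $\Pr(\mathcal G)=1-o(1)$.

Let $h$ be the largest integer with $\sum_i(h-Q_i(t_0))^+\le N/(4d)$. On $\mathcal G$ we have $0\le h\le L^3+1$. By the maximality of $h$, at least $N/(4d(h+1))\ge N/(8dL^3)$ servers have $Q_i(t_0)\le h$. Remove those to which a task in transit at time $t_0$ is due by time $0$. The remaining set $\mathcal S$ satisfies
\[
|\mathcal S|\ge\frac N{8dL^3}-4Ns\ge\frac N{9dL^3}.
\]

With probability $1-o(1)$ there are at most $4Ns\le N/(4d)$ ticks in $(t_0,0]$. Then $\sum_i(h-Q_i(t))^+\le N/(2d)$ throughout this interval. For a job that sees such a state, $N_h(\A)$ has mean at most $k/2$ and terms at most $h$. When $h\le L^3+1$, (F5) gives $N_h(\A)<k$ except with probability $\exp(-N^{\Omega(1)})$. By (F3) and a union bound, with probability $1-o(1)$,
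\begin{equation}\label{eq:allfill}
\text{every job in $(t_0,0]$ has $Q_i+a_i\ge h$ at each server $i$ that it samples.}
\end{equation}

\medskip\noindent\textbf{Step 2: four events.}
Condition on the history up to time $t_0$ and on the arrival times in $(t_0,0)$, and suppose that $\mathcal G$ holds. Each job samples a given server with probability $d\delta$. For $i\in\mathcal S$, consider the following events, which are independent.
\begin{itemize}
\item[(a)] No job in $(t_0,-s']$ samples $i$. The probability is at least $1-4ds\ge\frac12$.
\item[(b)] Server $i$ ticks at least $m$ times in $(t_0,-s]$. The probability is at least $e^{-s}(s/m)^m\ge\frac12e^{-c_1m}\ge\frac12k^{-u}$.
\item[(c)] At least $p$ jobs in $(-s',0)$ sample $i$. Since $ds'=\min\{L^{-5},d\tau\}$, the probability is at least
\[
\binom{n_2}p(d\delta)^p(1-d\delta)^{n_2}\ge\frac12\Bigl(\frac{ds'}{2p}\Bigr)^p\ge\frac12e^{-c_2p}.
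\]
\item[(d)] The tagged job samples $i$. The probability is $d\delta$.
\end{itemize}
Under (a), nothing is delivered to server $i$ in $(t_0,0]$, because $s'\le\tau$. So (a) and (b) together imply
\begin{equation}\label{eq:deep}
Q_i(t)\le(h-m)^+\qquad\text{for }t\in[-s,0].
\end{equation}

\medskip\noindent\textbf{Step 3: the threshold is at least $m$.}
If $h<m$, every server in $\mathcal S$ that satisfies (a) and (b) is idle at time $0$. Therefore
\[
\eps=\E[I]\ge\Pr\bigl(\mathcal G\cap\{h<m\}\bigr)\,\frac{k^{-u}}{36dL^3}.
\]
Since $\eps=k^{-\chi+o(1)}$, $d=k^{o(1)}$ and $u<\chi$, we get $\Pr\{h<m\}=o(1)$.

\medskip\noindent\textbf{Step 4: counting.}
Let $C$ be the number of servers in $\mathcal S$ that satisfy (a)--(d). Its conditional mean is at least
\[
\frac N{9dL^3}\cdot\frac{d\delta}8\,k^{-u}e^{-c_2p}\ge k^{1-u-r-o(1)},
\]
which tends to infinity. The membership indicators of a uniformly random set of fixed size are negatively associated, and so is a union of independent such families \cite{JP}. This means that two increasing functions, or two decreasing functions, of disjoint groups of these indicators have nonpositive covariance. So each of (a), (c) and (d) has nonpositive covariance between two distinct servers. The events (b) are independent across servers, and the four kinds of events depend on independent sources of randomness. Hence the conditional variance of $C$ is at most its conditional mean. By Chebyshev's inequality, $C\ge k^{1-u-r-o(1)}$ with probability $1-o(1)$.

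Finally, suppose that \eqref{eq:allfill} holds and $h\ge m$, and take a server $i$ counted by $C$. By \eqref{eq:deep}, every job in $(-s',0]$ that samples $i$ sends it at least $m$ tasks. By (c), $Z_i\ge mp$. By (d), the tagged job also sends it a task.
\end{proof}

\end{document}
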